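# Automatic differentiation of adaptive explicit Runge-Kutta methods for optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract** The reverse mode of Automatic Differentiation (AD), applied to a Runge-Kutta method of order $\nu$ on a prescribed grid, is known to approximate the continuous adjoint with order $\nu$. We extend this theorem to adaptive explicit methods in which the step size selection is differentiated too. We assume smooth data, the elementary controller with rejections and limiters, a given initial step, and a last step that is shortened to meet the final time. Let $H$ be the largest trial step, $\tau$ the tolerance and $q$ the order of the error indicator. If $H$ and $H^{q+1}/\tau$ are small, the adjoint error is $O(H^\nu+H^{\nu+q}/\tau)$, with no lower bound required on the indicator. If the leading term of the indicator does not vanish along the solution and the maximal step size is small, this gives the full rate $O(\tau^{\nu/q})$. If it has simple zeros, $q=\nu\ge2$ and $H^{q+1}=O(\tau)$, a more general form of the estimate shows that at most one order is lost. Exactly solvable examples show that the term $H^{\nu+q}/\tau$ is needed, that the loss of one order occurs, and that without a restriction on $H^{q+1}/\tau$ the adjoint can diverge exponentially while the state converges.

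**Keywords** Optimal control · Automatic differentiation · Adjoint equation · Step size control

## 1 Introduction

In the recursive discretization of an optimal control problem, every evaluation of the cost function calls an ODE solver. The reverse mode of Automatic Differentiation (AD) turns this solver into a program for the exact derivative of the computed cost [7]. Whether the result is close to the derivative of the continuous cost is a separate question.

For prescribed grids the answer is known. Walther [19, Theorem 5.1] considered a fixed control, a constant step size, and an explicit Runge-Kutta method of order $\nu\le4$ with positive weights. She proved that the adjoint generated by AD converges with order $\nu$. Sandu [14] obtained the order of the discrete adjoint for Runge-Kutta methods of any order by comparing it with the sensitivity scheme. The full optimality system leads to additional order conditions, for which we refer to Hager [8] and Sanz-Serna [15].

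Most solvers, however, compute their step sizes from the solution, and AD then differentiates the error estimator and the controller as well. Eberhard and Bischof [6] showed that the resulting sensitivities contain derivatives of the grid points, and they pointed out the special role of the last step. Alexe and Sandu [1] reported that the adjoints of the step sizes make the reverse mode inconsistent with the adjoint equation, and they restored consistency by cancelling these terms. Current software usually freezes the step sizes in the same spirit [13, 17]. This leads back to a prescribed grid, but the gradient is then no longer the derivative of the cost that the optimizer evaluates. See [16] for a survey.

The purpose of this paper is to extend Walther's theorem to the adaptive program with no such cancellation. We know of no published convergence rate in this setting. Consider smooth data and the elementary controller, with a last step that is shortened to meet the final time. Let $H$ be the largest trial step, $\tau$ the tolerance, and $h^qr$ the error indicator. We prove that there is a $\delta>0$ such that
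$$
\max_j|\bar y_j-\lambda(t_j)|\le C\Big(H^\nu+\frac{H^{\nu+q}}{\tau}\Big)\qquad\text{if } H\le\delta \text{ and } H^{q+1}\le\delta\tau .
$$
Here $\bar y_j$ is the adjoint computed by AD and $\lambda$ is the continuous adjoint. The order $\nu$ and the signs of the weights are arbitrary, and $r$ may vanish anywhere. For smooth data, the result for constant steps is a special case. A more general form of the estimate also admits steps beyond the threshold $h^{q+1}=\delta\tau$. Examples show that neither the additional term nor the threshold can be omitted.

Zeros of the leading term of the indicator are known to affect the accuracy of the state, see [12, 5, 18]. Here we determine their effect on the derivative. The proof uses the classical transport of local errors to the final time [9, Section II.3], the corrected sensitivity of [6], and the duality argument of [14]. The new part is a bound on the derivative of the grid. It is obtained by comparing tangents with secants through a bounded variation estimate, in the manner of Denjoy's distortion argument for circle maps.

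Section 2 states the continuous problem and Section 3 the adaptive discretization. The forward mode is analyzed in Section 4. Section 5 contains the convergence theorems for the reverse mode. Section 6 presents the examples, and Section 7 concludes.

## 2 The continuous control problem and its adjoint

We study the problem
$$
\text{Minimize }\ \varphi(y(t_f))\qquad\text{s.t.}\qquad y'(t)=f(y(t),u(t)),\quad y(0)=y^0\in\mathbb R^n . \tag{1}
$$
As in [19], the control $u$ is fixed throughout the analysis.

**(A1)** The functions $f$, $\varphi$ and $u$ are defined everywhere and infinitely differentiable, $f$ is bounded, and $y^0$ lies in a fixed compact set.

If the solutions exist on $[0,t_f]$, then $f$ can be made bounded by a cut-off that does not affect runs with small steps.

The adjoint is the solution of
$$
-\lambda'=f_y(y,u)^T\lambda,\qquad \lambda(t_f)=\nabla\varphi(y(t_f)). \tag{2}
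$$
The derivative of the cost in a control direction $d$ is $\int_0^{t_f}\lambda^Tf_u\,d\,dt$.

Let $Z(t,y)$ be the value at time $t_f$ of the solution that passes through $y$ at time $t$. Each $Z(t,\cdot)$ is a smooth diffeomorphism, $Z(t_f,y)=y$, and $Z_t=-Z_yf$. The matrix $Z_y(t,y(t))$ propagates the linearized state equation from $t$ to $t_f$. Hence
$$
\lambda(t)=Z_y(t,y(t))^T\nabla\varphi(y(t_f)). \tag{3}
$$

## 3 The discrete problem with step size control

One Runge-Kutta step of length $h$ from $(t,y)$ is given by
$$
\Psi(t,y,h)=y+h\sum_{l=1}^sb_lk_l,\qquad k_l=f\Big(y+h\sum_{l'<l}a_{ll'}k_{l'},\;p_l(t,h)\Big).
$$

**(A2)** The method has classical order $\nu\ge1$. The stage controls $p_l$ are smooth and satisfy $p_l(t,h)=u(t+c_lh)+O(h^\nu)$, where $c_l=\sum_{l'}a_{ll'}$.

This allows exact evaluation of $u$, or polynomial interpolation of order at least $\nu$ within the step.

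A function is called *d.c.* if it is the difference of two convex functions.

**(A3)** The error indicator is $\rho(t,y,h)=h^qr(t,y,h)$, where $q\ge1$ is an integer and $r\ge0$ is d.c. on $\mathbb R^{n+2}$. At the points where a run needs the derivative of $r$, this derivative exists and AD returns it.

By Hartman [11], locally d.c. functions on $\mathbb R^{n+2}$ are d.c., and compositions of d.c. maps are d.c. In particular, smooth functions are d.c. Therefore the usual indicators have the required form. If $\hat\Psi$ is an embedded method with $\Psi-\hat\Psi=O(h^q)$, one can take $\rho=\|W(\Psi-\hat\Psi)\|$ with any norm or seminorm, and with diagonal weights such as $1/(1+\max\{|y^{(l)}|,|\Psi^{(l)}|\})$. The derivative of $r$ will only be needed where $r>0$. For the Euclidean norm with smooth weights, the second part of (A3) is thus automatic.

We fix controller parameters $0<\beta<\sigma<1<\alpha$. The tolerance $\tau>0$, the maximal step $h_{\max}$ and the initial step $0<h_1\le\min\{h_{\max},t_f\}$ are inputs that are not differentiated. All arithmetic is exact.

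**Algorithm 1: Adaptive integration of the state equation**

Set $t_1=0$ and $y_1=y^0$. For $j=1,2,\dots$:

1. Compute $\rho_j=\rho(t_j,y_j,h_j)$.
2. If $\rho_j\le\tau$, *accept* the trial: $t_{j+1}=t_j+h_j$, $y_{j+1}=\Psi(t_j,y_j,h_j)$. Otherwise *reject* it: $t_{j+1}=t_j$, $y_{j+1}=y_j$.
3. If $t_{j+1}=t_f$, set $N=j$ and return $\varphi(y_{N+1})$.
4. Set
$$h_{j+1}=\min\Big\{t_f-t_{j+1},\ h_{\max},\ \alpha h_j,\ \max\{\beta h_j,\ \sigma h_j(\tau/\rho_j)^{1/q}\}\Big\}.$$

We use $\tau/0=\infty$, and we call statement 4 *transition $j$*. According to the branch that is executed, a transition is

- a *cut* if $h_{j+1}=t_f-t_{j+1}$,
- a *growth* if $h_{j+1}=\alpha h_j$,
- a *shrink* if $h_{j+1}=\beta h_j$,
- *free* in the remaining two cases.

In a tie the cut has priority, and all other ties may be resolved arbitrarily. Shrinks at the very beginning of a run only replace $h_1$ by a smaller constant. We delete these trials from the record, so that transition 1 is not a shrink.

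Put
$$
\varepsilon=\sigma^q\tau,\qquad g=\max\{r,\ \varepsilon h_{\max}^{-q}\},\qquad w_j=(\varepsilon/g_j)^{1/q},
$$
where the index $j$ denotes evaluation at trial $j$. The following facts can be read off from statement 4.

- **(F1)** After a rejection the transition is a shrink or free, and $h_{j+1}\le\sigma h_j$. A shrink occurs only after a rejection. A growth requires $w_j\ge\alpha h_j$.
- **(F2)** If transition $j$ is not a shrink, then $h_{j+1}\le w_j$ and $\rho_j\le(\sigma/\beta)^q\tau$. If it is free, then $h_{j+1}=w_j$.
- **(F3)** One always has $h_{j+1}\le\alpha h_j$, and $h_{j+1}\ge\beta h_j$ unless the transition is a cut. If $N>1$, transition $N-1$ is a cut. Every earlier cut is followed by a rejection.

Since $f$ is bounded, all runs stay in a fixed compact set. Within a run the $w_j$ therefore have a positive lower bound, and so do all trial steps except possibly a final one. Together with (F1), this shows that the algorithm terminates.

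Let $\delta\in(0,1]$ be a small constant that will be fixed in the proofs. Trial $j$ is called *short* if $h_j^{q+1}\le\delta\tau$, and *long* otherwise. For a given run we define
$$
H=\max_jh_j,\qquad \Sigma_p=\sum_{j=1}^Nh_j^p,\qquad K=2+\frac{H^{q+1}}\tau,\qquad M=\text{number of long trials}.
$$
Below, $C$ and $c$ denote positive constants that may change from line to line. They do not depend on $\tau$, $h_1$, $h_{\max}$ or $y^0$. Up to the end of the proof of Theorem 5.1 they do not depend on $\delta$ either, provided that $\delta$ is small enough.

By (F1), consecutive rejected steps decrease geometrically. The first of them is $h_1$ or is at most $\alpha$ times an accepted step. For fixed $p\ge1$ this gives
$$
\Sigma_p\le C\Big(h_1^p+\sum_{j\text{ accepted}}h_j^p\Big)\le CH^{p-1}. \tag{4}
$$

It is convenient to use the coordinates $z=Z(t,y)$, in which exact solutions are constant. We write $x=(t,z,h)$ and regard $r$ and $g$ as functions of $x$. The function $r$ remains d.c. All points $x_j$ lie in a fixed compact convex set, on which $r$ and $g$ have a Lipschitz constant $C$. An accepted step reads
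$$
z_{j+1}=z_j+\ell(x_j),\qquad \ell(x)=h^{\nu+1}L(x), \tag{5}
$$
where $L$ is smooth by (A2) and Taylor's formula. Consequently,
$$
|x_{j+1}-x_j|\le Ch_j,\qquad \max_j|y_j-y(t_j)|\le C\Sigma_{\nu+1}\le CH^\nu . \tag{6}
$$

## 4 Forward mode of AD with step size control

Let $S_j(t,y,h)$ be the expression for $h_{j+1}$ in the executed branch. For a cut, $S_j=t_f-t-h$. The forward mode, started at trial $i$ in a direction $\dot y_i$, is the following recursion. All derivatives are evaluated at $(t_j,y_j,h_j)$.

**Algorithm 2: Forward differentiation of Algorithm 1**

Set $\dot t_i=\dot h_i=0$. For $j=i,\dots,N$:

1. If trial $j$ is accepted, set $\dot t_{j+1}=\dot t_j+\dot h_j$ and $\dot y_{j+1}=\Psi_t\dot t_j+\Psi_y\dot y_j+\Psi_h\dot h_j$. Otherwise set $\dot t_{j+1}=\dot t_j$ and $\dot y_{j+1}=\dot y_j$.
2. If $j<N$, set $\dot h_{j+1}=S_j'\cdot(\dot t_j,\dot y_j,\dot h_j)$.

In the new coordinates the tangent is $\dot z_j=Z_y(\dot y_j-f\,\dot t_j)$. The term in parentheses is the corrected sensitivity of [6]. Because the last transition is a cut,
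$$
\dot t_{N+1}=0,\qquad \dot z_{N+1}=\dot y_{N+1},\qquad \dot z_i=Z_y(t_i,y_i)\dot y_i. \tag{7}
$$
Our task is thus to show that $\dot z_j$ is nearly constant. We begin by dividing the run into pieces.

A *block* is a set of consecutive transitions $j_0,\dots,j_1-1$. Write $\kappa_j=h_{j+1}/h_j-1$. A block is *regular* if, for each of its indices $j$, trial $j$ is short and accepted, transition $j$ is free, and $|\kappa_j|\le C\delta$. We take $\delta$ so small that this implies $|\kappa_j|\le1/2$.

**Lemma 4.1 (Structure of a run).** *For small $\delta$, the transitions $i,\dots,N-2$ can be split into at most $5M+4$ blocks. Each block is a single transition, consists only of shrinks, consists only of growths, or is regular. Moreover, if transition $j$ is not a shrink and the trials $j+1,\dots,l$ are rejected, then*
$$
h_j\le CKh_l. \tag{8}
$$

*Proof.* Let trial $j<N$ be short. By (6) and (F3),
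$$
\Big|\Big(\frac{h_{j+1}}{w_{j+1}}\Big)^q-\Big(\frac{h_{j+1}}{w_j}\Big)^q\Big|=\frac{h_{j+1}^q}{\varepsilon}|g_{j+1}-g_j|\le C\delta. \tag{9}
$$
If transition $j$ is not a shrink, then (F2) and (9) give
$$
\rho_{j+1}\le\varepsilon(h_{j+1}/w_{j+1})^q\le\sigma^q(1+C\delta)\tau\le\tau .
$$
So trial $j+1$ is accepted, and the next transition is not a shrink. By (F3), a cut from a short trial can then occur only for $j=N-1$. If transition $j$ is free, (9) also gives $w_{j+1}/h_{j+1}=1+O(\delta)<\alpha$, so the next transition is not a growth.

We make each transition from a long trial a block of its own. At most $M+1$ stretches of short trials remain. By the preceding paragraph, each stretch consists of shrinks, then growths, then free transitions, where any part may be empty. The free transitions after the first one form a regular block. This gives at most $M+4(M+1)$ blocks.

In the situation of (8) we have $|x_l-x_j|\le Ch_j$. With (F2) it follows that
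$$
\tau<h_l^qr_l\le(h_l/h_j)^q\big(\rho_j+Ch_j^{q+1}\big)\le CK\tau\,(h_l/h_j)^q .
$$
This proves (8). □

In a regular block, a direct estimate only bounds the growth of the tangent by a factor $1+C\delta$ per step, which is exponential in the number of steps. To do better, we compare the tangent with the secant
$$
d_j=\frac{x_{j+1}-x_j}{h_j}=\big(1,\ h_j^\nu L(x_j),\ \kappa_j\big).
$$
Let $D_j=(g_{j+1}-g_j)/h_j$. Let $g_j'$ be the derivative used by AD in a free transition, that is, $r'(x_j)$, or $0$ in the branch $h_{\max}$.

**Lemma 4.2 (Summable linearization errors).** *For small $\delta$, every regular block satisfies*
$$
\sum_{j=j_0}^{j_1-1}\big(\kappa_j^2+|D_j-g_j'd_j|\big)\le C .
$$

*Proof.* Let $V(\cdot)$ denote the total variation of a sequence over $j_0\le j\le j_1-1$, and let $Q=\sum\kappa_j^2$. The sequences $d_j$ and $D_j$ are bounded by $C$. The function $h^\nu L$ is Lipschitz, and the steps of the block add up to at most $t_f$. Hence $V(d)\le C+V(\kappa)$.

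*Step 1: convexity.* Write $r=r^+-r^-$ with convex functions $r^\pm$. Then $g=\psi^+-\psi^-$, where
$$
\psi^+=\max\{r^+,\ r^-+\varepsilon h_{\max}^{-q}\},\qquad \psi^-=r^- .
$$
Both functions are convex, and their subgradients at the points $x_j$ are bounded by $C$.

If $\xi$ is a subgradient of $\psi^-$ at $x_j$, then $\xi+g_j'$ is a subgradient of $\psi^+$ there. In the branch $h_{\max}$ this is immediate. In the other branch,
$$
r^+(x)\ge r^+(x_j)+(\xi+r'(x_j))(x-x_j)+o(|x-x_j|),
$$
and convexity allows us to drop the last term.

Now let $\psi$ be one of $\psi^\pm$, with the subgradients $\psi_j'$ just chosen, and put $D_j^\psi=(\psi(x_{j+1})-\psi(x_j))/h_j$. Then
$$
\psi_j'd_j\le D_j^\psi\le\psi_{j+1}'d_j\le\psi_{j+1}'d_{j+1}+C|d_{j+1}-d_j| ,
$$
where only the first inequality is used for $j=j_1-1$. Consider the interlaced sequence
$$
\psi_{j_0}'d_{j_0},\ D_{j_0}^\psi,\ \psi_{j_0+1}'d_{j_0+1},\ \dots,\ D_{j_1-1}^\psi .
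$$
It is bounded, and its decreases add up to at most $CV(d)$. Its total variation is therefore at most $C(1+V(d))$. Subtracting the sequences for $\psi^+$ and $\psi^-$ yields
$$
V(D)+\sum|D_j-g_j'd_j|\le C(1+V(\kappa)). \tag{10}
$$

*Step 2: the controller.* Put $m_j=h_jh_{j+1}^q/\varepsilon\le C\delta$. All transitions of the block are free, so $h_{j+1}^qg_j=\varepsilon$. For $j\le j_1-2$ this gives
$$
(1+\kappa_{j+1})^{-q}=g_{j+1}/g_j=1+m_jD_j. \tag{11}
$$
In particular, $|m_jD_j|\le C|\kappa_{j+1}|$. We also have $m_{j+1}/m_j=(1+\kappa_j)(1+\kappa_{j+1})^q$. For $j\le j_1-3$ it follows that
$$
|\kappa_{j+2}-\kappa_{j+1}|\le C|m_{j+1}D_{j+1}-m_jD_j|\le C\delta|D_{j+1}-D_j|+C(\kappa_j^2+\kappa_{j+1}^2).
$$
Summation gives
$$
V(\kappa)\le C+C\delta V(D)+CQ. \tag{12}
$$

*Step 3: summation by parts.* Put $\phi_j=h_{j+1}^{q+1}/\varepsilon=(1+\kappa_j)m_j\le C\delta$. By (11), for $j\le j_1-2$,
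$$
D_j(\phi_j-\phi_{j+1})=(1+\kappa_j)\big[(1+\kappa_{j+1})^{-q}-1\big]\big[1-(1+\kappa_{j+1})^{q+1}\big]\ge c\,\kappa_{j+1}^2 .
$$
Summing the left-hand side by parts, we obtain
$$
Q\le C+C\delta V(D). \tag{13}
$$

The estimates (10), (12) and (13) imply $V(D)\le C+C\delta V(D)$. For small $\delta$ this bounds $V(D)$. Then (13) bounds $Q$, (12) bounds $V(\kappa)$, and (10) bounds the remaining sum. □

We measure the derivative of the grid relative to the local step size, and abbreviate
$$
\Theta_j=\frac{|\dot t_j|+|\dot h_j|}{h_j},\qquad \zeta=\max_{i\le j\le N+1}|\dot z_j|,\qquad B=\frac{\Sigma_q}\tau .
$$

**Lemma 4.3 (Propagation through a block).** *For small $\delta$, each block of Lemma 4.1 satisfies*
$$
\Theta_{j_1}\le CK(\Theta_{j_0}+B\zeta), \tag{14}
$$
$$
\max_{j_0\le l\le j_1}|\dot z_l-\dot z_{j_0}|\le C\zeta\sum_{j=j_0}^{j_1-1}h_j^{\nu+1}+CH^{\nu+1}(\Theta_{j_0}+B\zeta). \tag{15}
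$$

*Proof.* Differentiation of (5) shows that every trial satisfies
$$
|\dot z_{j+1}-\dot z_j|\le Ch_j^{\nu+1}\zeta+Ch_j^\nu(|\dot t_j|+|\dot h_j|)=Ch_j^{\nu+1}(\zeta+\Theta_j). \tag{16}
$$

*A single transition.* Here (15) follows from (16). For (14), note first that $|\dot t_{j+1}|\le h_j\Theta_j$. A growth or a shrink preserves $\dot h/h$. A free transition gives
$$
\frac{\dot h_{j+1}}{h_{j+1}}=-\frac{h_{j+1}^q}{q\varepsilon}\,g_j'\dot x_j, \tag{17}
$$
whose modulus is at most $C(h_j^q/\tau)(h_j\Theta_j+\zeta)\le C(K\Theta_j+B\zeta)$. In these three cases $h_{j+1}\ge\beta h_j$, and (14) follows. A cut with $j\le N-2$ is followed by a rejection. Then (14) follows from $\dot h_{j+1}=-\dot t_{j+1}$ and (8).

*Shrinks.* The quantities $\dot t_j$, $\dot z_j$ and $\dot h_j/h_j$ are constant along the block, so (15) is trivial. Let $p<j_0$ be the last earlier transition of the run that is not a shrink. It exists by our convention on transition 1. We have $h_{j_0}\le\alpha h_p$, and (8) gives $h_p\le CKh_{j_1-1}=CKh_{j_1}/\beta$. Thus $h_{j_0}/h_{j_1}\le CK$, which proves (14).

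*Growths.* The ratio $\dot h_j/h_j$ is constant and the steps increase geometrically. Hence
$$
|\dot t_j|\le h_{j_0}\Theta_{j_0}+\frac{h_j\Theta_{j_0}}{\alpha-1},
$$
and $\Theta_j\le C\Theta_{j_0}$ for $j_0\le j\le j_1$. This gives (14). The sum of $h_j^{\nu+1}$ over the block is at most $CH^{\nu+1}$, so (16) gives (15).

*A regular block.* Put $\theta_j=\dot t_j/h_j$ and $v_j=\theta_{j+1}-\theta_j$. From $\dot h_j=\dot t_{j+1}-\dot t_j$ we obtain, for $j\le j_1-1$,
$$
\dot x_j=\theta_jh_jd_j+(0,\ \eta_j,\ h_{j+1}v_j),\qquad |\eta_j|\le\zeta+Ch_j^2|\theta_j|, \tag{18}
$$
where $\eta_j=\dot z_j-\theta_j\ell(x_j)$. For $j\le j_1-2$ we insert (18) on both sides of (17):
$$
\theta_{j+1}\kappa_{j+1}+(1+\kappa_{j+1})v_{j+1}=-\frac{m_j}q\,\theta_j\,g_j'd_j+O\Big(\frac{m_j}{h_j}|\eta_j|+m_j|v_j|\Big).
$$
By (11), $-m_jD_j/q=\kappa_{j+1}+O(\kappa_{j+1}^2)$. The leading terms $\theta_{j+1}\kappa_{j+1}$ and $\theta_j\kappa_{j+1}$ therefore cancel up to $v_j\kappa_{j+1}=O(\delta|v_j|)$. For small $\delta$ we arrive at
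$$
|v_{j+1}|\le\tfrac12|v_j|+e_j|\theta_j|+C\zeta\,\frac{h_j^q}\tau,\qquad e_j=C\big(\kappa_{j+1}^2+|D_j-g_j'd_j|+h_j\big).
$$
Lemma 4.2 shows that $\sum e_j\le C$. The numbers
$$
U_j=|\theta_{j_0}|+\sum_{l=j_0}^{j-1}|v_l|+2|v_j|
$$
satisfy $|\theta_j|\le U_j$, $U_{j_0}\le C\Theta_{j_0}$ and $U_{j+1}\le(1+2e_j)U_j+C\zeta h_j^q/\tau$. The discrete Gronwall lemma yields
$$
\max_{j_0\le j\le j_1}|\theta_j|+\sum_{j=j_0}^{j_1-1}|v_j|\le C(\Theta_{j_0}+B\zeta). \tag{19}
$$
By (18), the same bound holds for $\Theta_{j_1-1}$. One application of the estimate for a single transition proves (14).

For (15) we use Taylor's formula for $\ell=h^{\nu+1}L$. Between $x_j$ and $x_{j+1}$, the variable $h$ changes by $h_j\kappa_j$ and the other variables change by $O(h_j)$. Hence
$$
h_j\,\ell'(x_j)d_j=\ell(x_{j+1})-\ell(x_j)+O\big(h_j^{\nu+1}(\kappa_j^2+h_j^2)\big).
$$
Together with (18), this gives
$$
\dot z_{j+1}-\dot z_j=\theta_j\big(\ell(x_{j+1})-\ell(x_j)\big)+O\Big(h_j^{\nu+1}\big[\zeta+|v_j|+(\kappa_j^2+h_j^2)|\theta_j|\big]\Big).
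$$
We sum the first term by parts, using $|\ell(x_j)|\le CH^{\nu+1}$ and (19). The remainder is bounded by means of (19) and Lemma 4.2. This proves (15). □

The error bounds will be expressed through the quantity
$$
\mathcal E=\Sigma_{\nu+1}+K^{\gamma M}\,H^{\nu+1}\,\frac{\Sigma_q}\tau \tag{20}
$$
with a constant $\gamma$. Its first term is the usual bound for a prescribed grid. The second term accounts for the differentiation of the controller.

**Theorem 4.4 (Convergence of the adaptive forward mode).** *Assume (A1)–(A3). There are $\gamma,c,C>0$ such that, for all sufficiently small $\delta$, every run with $\mathcal E\le c$ satisfies*
$$
|\dot y_{N+1}-Z_y(t_i,y(t_i))\,\dot y_i|\le C\mathcal E\,|\dot y_i|
$$
*for every $i\le N$ and every direction $\dot y_i$ in Algorithm 2.*

*Proof.* Let $i<N$. We have $\Theta_i=0$. By Lemma 4.1 and (14),
$$
\Theta_j+B\zeta\le(CK)^{5M+4}B\zeta
$$
at the beginning of each block and at $j=N-1$.

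We add (15) over all blocks. The last two trials are estimated by (16), where the final cut gives $|\dot t_N|+|\dot h_N|\le2h_{N-1}\Theta_{N-1}$. Since $K\ge2$ always, and $K\le3$ if $M=0$, there is a $\gamma$ with
$$
(5M+6)(CK)^{5M+4}\le C'K^{\gamma M}.
$$
Consequently,
$$
\max_j|\dot z_j-\dot z_i|\le C\mathcal E\zeta .
$$
For $i=N$ this inequality follows directly from (16).

If $C\mathcal E\le1/2$, it implies $\zeta\le2|\dot z_i|$, and hence $|\dot z_{N+1}-\dot z_i|\le2C\mathcal E|\dot z_i|$. Now we apply (7). Finally, by (6), replacing $y_i$ with $y(t_i)$ in $Z_y$ costs at most $C\Sigma_{\nu+1}|\dot y_i|$. □

The differentiated cut is essential. Without it, $\dot y_{N+1}$ contains the additional term $f\,\dot t_{N+1}$ identified in [6], which need not tend to zero.

## 5 Reverse mode of AD with step size control

The reverse mode transposes Algorithm 2. Besides the adjoint of the state, it carries adjoints of the time and of the step size.

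**Algorithm 3: Reverse differentiation of Algorithm 1**

Run Algorithm 1. Set $\bar y_{N+1}=\nabla\varphi(y_{N+1})$ and $\bar t_{N+1}=0$. For $j=N,\dots,1$:

1. If trial $j$ is accepted, set
$$\bar t_j=\bar t_{j+1}+\Psi_t^T\bar y_{j+1},\qquad \bar y_j=\Psi_y^T\bar y_{j+1},\qquad \bar h_j=\bar t_{j+1}+\Psi_h^T\bar y_{j+1}.$$
Otherwise set $(\bar t_j,\bar y_j,\bar h_j)=(\bar t_{j+1},\bar y_{j+1},0)$.
2. If $j<N$, add $(S_j')^T\bar h_{j+1}$ to $(\bar t_j,\bar y_j,\bar h_j)$.

Freezing the grid amounts to deleting statement 2. The main result concerns the algorithm with this statement retained.

**Theorem 5.1 (Convergence of the adaptive reverse mode I).** *Assume (A1)–(A3). There are constants $\delta,\gamma,c,C>0$, independent of $\tau$, $h_1$, $h_{\max}$ and $y^0$, such that the adjoints computed by Algorithm 3 have the following properties.*

*(a) Every run with $\mathcal E\le c$ satisfies*
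$$
\max_j|\bar y_j-\lambda(t_j)|\le C\mathcal E .
$$

*(b) Every run with $H\le\delta$ and $H^{q+1}\le\delta\tau$ satisfies*
$$
\max_j|\bar y_j-\lambda(t_j)|\le C\Big(H^\nu+\frac{H^{\nu+q}}\tau\Big). \tag{21}
$$

*Proof.* Algorithms 2 and 3 are transposes of each other. Therefore
$$
\bar y_i^T\dot y_i=\nabla\varphi(y_{N+1})^T\dot y_{N+1}
$$
for every $i\le N$ and every $\dot y_i$. By Theorem 4.4, (6) and (3), the right-hand side equals $\lambda(t_i)^T\dot y_i+O(\mathcal E|\dot y_i|)$. The index $i=N+1$ is covered by (6). This proves (a).

In case (b) we have $M=0$, so (4) gives
$$
\mathcal E\le C(H^\nu+H^{\nu+q}/\tau)\le C(H^\nu+\delta H^{\nu-1})\le C\delta .
$$
The constants do not depend on $\delta$. We can thus fix $\delta$ so small that $\mathcal E\le c$, and (a) applies. □

To recover the case of constant steps, take $r\equiv0$, $\tau=1$ and $h_1=h_{\max}=h$. Then (21) gives the rate $O(h^\nu)$ for every $\nu$ and all weights. The cubic spline of [19] is not a local interpolant, but it is covered in this case as well. On a prescribed grid, a change of the stage controls by $O(h^\nu)$ changes $\Psi$ and $\Psi_y$ by $O(h^{\nu+1})$, and hence the adjoint by $O(h^\nu)$.

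The theorem also applies to the gradient with respect to the control. For a fixed smooth direction $d$, append a constant state $a$ with initial value $0$, and use the right-hand side $f(y,u+ad)$. The adjoint of $a$ at $t=0$ is $\int_0^{t_f}\lambda^Tf_u\,d\,dt$. If (A2) and (A3) hold for the enlarged system, AD computes this derivative within the same bounds.

Next we derive rates in terms of the tolerance alone. The first result uses the standard hypothesis from the theory of tolerance proportionality [12, 5]. In the rest of this section the constants may depend on the solution under consideration.

**Theorem 5.2 (Convergence of the adaptive reverse mode II).** *Assume (A1)–(A3), and let $r(t,y(t),0)>0$ on $[0,t_f]$. There are $h_0,\tau_0,C>0$ such that, for $h_{\max}\le h_0$, $\tau\le\tau_0$ and any initial step,*
$$
\max_j|\bar y_j-\lambda(t_j)|\le CH^\nu\qquad\text{and}\qquad H^q\le C\tau .
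$$
*In particular, the adjoint error is $O(\tau^{\nu/q})$.*

*Proof.* If $h_0$ is small, then (6) gives $r_j\ge c>0$ for all trials. The accepted trials and the first trial satisfy $\rho_j\le(\sigma/\beta)^q\tau$, and hence $h_j^q\le C\tau$. By (F1) and (F3), every other trial step is at most $\alpha$ times one of these steps. Thus $H^q\le C\tau$. For small $\tau$, Theorem 5.1(b) applies and gives the claim. □

Under this hypothesis, the adjoints of the step sizes need not be cancelled to obtain the full order. As in [18], the hypothesis holds for almost every $y^0$ if the zeros of $r(\cdot,\cdot,0)$ lie in a submanifold of codimension at least two. Indeed, the flow back to $t=0$ maps this submanifold to a null set in $\mathbb R^n$.

If only one component is monitored, zeros of codimension one are to be expected. The next result covers transversal crossings.

**Theorem 5.3 (Convergence of the adaptive reverse mode III).** *Assume (A1)–(A3) and $2\le q\le\nu+1$. Suppose that*
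$$
r(t,y(t),0)\ge c\operatorname{dist}(t,T)
$$
*for a finite nonempty set $T\subset[0,t_f]$. Then every family of runs with $\tau\to0$ and $H^{q+1}=O(\tau)$ satisfies*
$$
\max_j|\bar y_j-\lambda(t_j)|=O\big(\tau^{\frac{\nu+1}{q+1}-\frac1q}\big).
$$

*Proof.* Put $h_*=\tau^{1/(q+1)}$, so that $H\le Ch_*$ and $K\le C$. Consider an accepted trial $j$ and a time $t\in[t_j,t_{j+1}]$. By (6) and the Lipschitz continuity of $r$, we have $\operatorname{dist}(t,T)\le C(r_j+h_*)$. Multiplication by $h_j^q$ gives
$$
h_j^q\operatorname{dist}(t,T)\le C\tau. \tag{22}
$$
From (4) we then obtain
$$
\Sigma_q\le Ch_*^q+C\int_0^{t_f}\Big(\frac\tau{\operatorname{dist}(t,T)}\Big)^{1-1/q}dt\le C\tau^{1-1/q}.
$$
It follows that $\Sigma_{\nu+1}\le H^{\nu+1-q}\Sigma_q\le Ch_*^{\nu+2}\tau^{-1/q}$.

To bound $M$, we group the trials that have the same $t_j$. Within a group the steps decrease geometrically from a value at most $Ch_*$. So each group contains at most $C$ long trials.

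Suppose that a group other than the first contains a long trial. Then the preceding accepted step has length at least $ch_*$. By (22), this step lies within distance $Ch_*$ of $T$. There are at most $C$ such steps, and hence $M\le C$.

Altogether, $\mathcal E\le Ch_*^{\nu+1}\tau^{-1/q}$. This tends to zero because $q\nu>1$, and Theorem 5.1(a) applies. □

The condition on $H$ can be checked after the run or enforced through $h_{\max}$. For local extrapolation, that is $q=\nu$, Theorem 5.2 gives $O(\tau)$ and Theorem 5.3 gives $O(\tau^{1-1/\nu})$. Measured in the nominal step size $\tau^{1/\nu}$, these are the orders $\nu$ and $\nu-1$.

## 6 Illustration by exactly solvable examples

Throughout this section $t_f=h_{\max}=1$. The right-hand sides are polynomials, cut off outside a large ball. Each system has a constant state component with value $a$. We denote by $\Delta$ the corresponding component of $\bar y_1-\lambda(0)$. It equals the derivative of $\varphi(y_{N+1})-\varphi(y(1))$ with respect to $a$, taken along the executed branches. Dots now denote this derivative. In particular,
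$$
\dot h_1=0,\qquad \dot h_N=-\sum_{j<N}\dot h_j \tag{23}
$$
in a run without rejections.

The first example shows that the second term of (21) is needed for every embedded pair.

**Proposition 6.1 (Sharpness for an arbitrary pair).** *Let $\Psi$ have order exactly $\nu$. Let $q$ be the largest integer such that $\Psi-\hat\Psi=O(h^q)$ for all smooth problems. There is a problem, with an indicator that monitors one component of $\Psi-\hat\Psi$, with the following property. For all large integers $P$, $H=1/(P+\frac12)$ and $\tau\le H^q$, some initial value in a fixed compact set gives a run with largest step $H$ and*
$$
|\Delta|\ge cH^{\nu+q}/\tau .
$$

*Proof.* We use Butcher's systems associated with rooted trees [4]. A tree with $p$ vertices has one unknown per vertex, and the derivative of this unknown is the product of the unknowns at its children. Give $h$ the weight $1$, and give each unknown the number of vertices of its subtree as weight.

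The root components of $\Psi$, of $\hat\Psi$ and of the exact flow are then homogeneous polynomials of weight $p$. If two of them differ by $O(h^p)$, their difference is a constant multiple of $h^p$. Evaluation at the origin shows that the constant is the difference of the corresponding elementary weights.

Choose a tree with $q$ vertices on which the two methods differ, and multiply the right-hand side of its root equation by $a$. Monitoring this root with a suitable constant weight gives $\rho=|a|h^q$. Add an independent system for a tree with $\nu+1$ vertices whose order condition fails, and let $\varphi$ be its root. The error in the cost is then $c'\sum h_j^{\nu+1}$ with $c'\ne0$.

Start the tree variables at $0$, and take $h_1=H$ and $a=\varepsilon/H^q\in(0,1)$. The run consists of $P$ steps of length $H$ and one step of length $H/2$, all accepted. For $2\le j\le P$ we have $h_j=(\varepsilon/a)^{1/q}$, so $\dot h_j=-H/(qa)$. By (23),
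$$
\Delta=-c'(\nu+1)(1-2^{-\nu})(P-1)\frac{H^{\nu+1}}{qa}.
$$
This proves the claim. □

For the remaining examples we use the Bogacki-Shampine pair [3], whose third order method is scheme (c) of [19]. Here $\nu=q=3$, the control is evaluated exactly, and $\rho$ is the Euclidean norm of the whole vector $\Psi-\hat\Psi$. The coefficients are
$$
(c_l)=(0,\tfrac12,\tfrac34,1),\qquad b=(\tfrac29,\tfrac13,\tfrac49,0),\qquad b^*=b-\hat b=(-\tfrac5{72},\tfrac1{12},\tfrac19,-\tfrac18),
$$
with $a_{21}=\frac12$, $a_{31}=0$, $a_{32}=\frac34$ and $a_{4l}=b_l$. We take $u(t)=t$, $\varphi=y^{(3)}$ and
$$
(y^{(1)})'=u,\qquad (y^{(2)})'=0,\qquad (y^{(3)})'=G,\qquad y(0)=(0,a,0),
$$
where $G$ depends on $u$, $y^{(2)}$ and $R=y^{(1)}-u^2/2$.

Both methods integrate the first two components exactly. The quantity $R$ vanishes on the solution, and its stage values are $h^2\omega_l$ with $\omega=(0,-\frac18,\frac3{32},0)$. Direct calculation gives the following sums.

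| summand | $1$ | $c_l$ | $c_l^2$ | $c_l^3$ | $\omega_l$ | $c_l\omega_l$ | $\omega_l^3$ |
|---|---|---|---|---|---|---|---|
| weights $b_l$ | $1$ | $\frac12$ | $\frac13$ | $\frac{11}{48}$ | $0$ | $\frac1{96}$ | $-\frac{28}{98304}$ |
| weights $b_l^*$ | $0$ | $0$ | $-\frac1{24}$ | $-\frac{13}{192}$ | $0$ | $\frac1{384}$ | $-\frac7{98304}$ |

From these sums we obtain exact expressions for three choices of $G$.

| Problem | $G$ | indicator $\rho$ | local error in $y^{(3)}$ |
|---|---|---|---|
| I | $384\,uR+24\,y^{(2)}u^2$ | $h^3\lvert h-a\rvert$ | $4h^4$ |
| II | $y^{(2)}\big(176\,uR+8(1-u)^3\big)$ | $h^3\lvert a(1-t-h)\rvert$ | $2ah^4$ |
| III | $-\frac{98304}7\,y^{(2)}R^3$ | $\lvert a\rvert h^7$ | $4ah^7$ |

Since $G$ does not depend on $y^{(3)}$, the error in the cost is the sum of the local errors.

**Proposition 6.2 (Threshold, order reduction and divergence).** *Let $\alpha\ge2$.*

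*(a) For Problem I and every $\mu>1$, there are runs with bounded initial values, $H\to0$ and $H^4/\tau=3\sigma^3\mu$, for which $|\Delta|\ge cH^3\mu^N$. Hence the restriction $H^4\le\delta\tau$ in Theorem 5.1(b) cannot be relaxed to $H^4=O(\tau)$.*

*(b) For Problem II with $a=1$ and $h_1=\varepsilon^{1/3}$, the hypotheses of Theorem 5.3 hold, and $|\Delta|\ge c\tau^{2/3}$ along a sequence $\tau\to0$. Hence the exponent in that theorem is attained.*

*(c) For Problem III with $a=1$ and $h_1=\varepsilon^{1/7}$, there is a sequence $\tau\to0$ along which $H\to0$, the state error is at most $4H^6$, and $|\Delta|\ge cH^7(4/3)^N\to\infty$.*

*Proof.* (a) For a large integer $P$ put
$$
\vartheta=\frac1{2+2\mu},\qquad h_1=H=\frac1{P+\vartheta},\qquad \varepsilon=\frac{H^4}{3\mu},\qquad a=H-\frac H{3\mu}.
$$
A step of length $H$ has $\rho=\varepsilon$, so the controller proposes the same length again. After $P$ such steps, a step of length $\vartheta H$ remains. It is accepted, because its indicator is at most $\vartheta^3(1+3\mu)\varepsilon\le\varepsilon$.

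Differentiation of $h_{j+1}=(\varepsilon/(h_j-a))^{1/3}$ gives $\dot h_{j+1}=\mu(1-\dot h_j)$ for $j<P$. Solving this recursion and using (23), we find
$$
\Delta=16(1-\vartheta^3)H^3\,\frac\mu{1+\mu}\Big(P-\frac{1-(-\mu)^P}{1+\mu}\Big).
$$
Since $N=P+1$, the claim follows, with $c$ depending on $\mu$.

(b) Here $r(t,y(t),0)=1-t$. Put $s_j=1-t_j$ and $h_*=\varepsilon^{1/4}$. By induction, all trials are accepted, and
$$
h_j=(\varepsilon/s_j)^{1/3}<h_*\quad\text{as long as } s_j>h_*,\qquad h_N=s_N\le h_* .
$$
The growth limiter is never active. Indeed, $s_j<2s_{j+1}$ for $j\le N-2$, so that $h_{j+1}<2^{1/3}h_j$. Moreover,
$$
h_*<s_{N-1}\le2h_*,\qquad h_{N-1}\ge2^{-1/3}h_*. \tag{24}
$$
We have $H\le h_*$, so Theorem 5.3 applies.

For $2\le j\le N-1$, differentiation of $h_j=(\varepsilon/(as_j))^{1/3}$ gives $\dot h_j=-\frac13h_j(1+\dot s_j/s_j)$. With $\chi_j=h_j/s_j$ and $\xi_j=\dot s_j+s_j/4$, this becomes
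$$
\xi_2=\frac{s_2}4,\qquad \xi_{j+1}=\Big(1+\frac{\chi_j}3\Big)\xi_j,\qquad \dot h_j=-\frac{h_j}4-\frac{\chi_j\xi_j}3<0 .
$$
For $2\le j\le N-2$ we have $\chi_j<1/2$, and therefore
$$
\frac{\xi_{j+1}s_{j+1}^{1/3}}{\xi_js_j^{1/3}}=\Big(1+\frac{\chi_j}3\Big)(1-\chi_j)^{1/3}\ge e^{-C\chi_j^2},\qquad \sum_{j\le N-2}\chi_j^2\le h_*\int_{h_*}^1\frac{ds}{s^2}\le1 .
$$
Together with (24), this gives $\xi_{N-1}\ge ch_*^{-1/3}$ and $|\dot h_{N-1}|\ge ch_*^{-1/3}$.

Next we select the tolerances. The number $N$ tends to infinity as $\varepsilon\to0$. Hence there are arbitrarily small values of $\varepsilon$ at which $N$ is not locally constant. By continuity, $s_N=h_*$ at such a value, and there are nearby values for which the run has one more step, of arbitrarily small length. We may thus assume $h_N\le h_1=h_*^{4/3}$.

By (23),
$$
\Delta=2\sum_{j\le N}h_j^4+8\sum_{j<N}(h_j^3-h_N^3)\,\dot h_j .
$$
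The first term is at most $2h_*^3$. The steps $h_1,\dots,h_{N-1}$ increase, so all terms of the second sum are nonpositive. The last of them has modulus at least $ch_*^{8/3}$. For small $\varepsilon$ we conclude that $|\Delta|\ge ch_*^{8/3}=c\,\varepsilon^{2/3}$.

(c) Take $H=1/(P+\frac12)$ and $\varepsilon=H^7$. The run consists of $P$ steps of length $H$ and one step of length $H/2$, all accepted. The state error is at most $4\sum h_j^7\le4H^6$.

Differentiation of $h_{j+1}=(\varepsilon/(ah_j^4))^{1/3}$ gives $\dot h_{j+1}=-\frac43\dot h_j-\frac13H$ for $j<P$. With (23) we obtain
$$
\Delta=4\sum_{j\le N}h_j^7-4(1-2^{-6})H^7\Big(P-\tfrac37\big(1-(-\tfrac43)^P\big)\Big),
$$
and the claim follows. □

In (a) and (c) the grid is uniform apart from its last step, and the adjoint with frozen steps has error $O(H^3)$. The divergence arises because the chosen step size is an unstable equilibrium of the controller. Such equilibria were studied by Hall [10] for step sizes restricted by stability. In the present examples they occur while the step size tends to zero.

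## 7 Conclusion

We have extended the convergence theorem for Runge-Kutta adjoints from prescribed grids to grids that are produced by the elementary controller and differentiated with the rest of the program. For smooth data and small $H$ and $H^{q+1}/\tau$, differentiating the controller adds the term $H^{\nu+q}/\tau$ to the error bound, and this term cannot be reduced in general. With a nonvanishing leading error term and a small maximal step, the unmodified reverse mode has the full order. Simple zeros can cost one order, and an indicator whose leading term vanishes along the whole solution can cause exponential divergence. Freezing the step sizes, as in internal numerical differentiation [2] and in [1], is therefore unnecessary in the first case but remains a real safeguard in the others.

The analysis assumes a smooth control and an initial step that is not differentiated. It does not cover PI controllers, final values obtained from dense output, or nonsmooth controls caused by active constraints.
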